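# On the Limits of Algebraic Bounds for the Minimizer of the Sum of Two Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two strongly convex functions are known only through their minimizers, their convexity parameters, and a bound on their gradients over a convex set. Kuwaranancharoen and Sundaram gave an explicit outer bound on the region where the minimizer of the sum can lie. We prove two limits on how far such bounds can be improved. Both hold for every ball and every polytope in dimension at least two, and for every semialgebraic convex body in the plane, on families of instances whose two minimizers are close together and suitably placed. First, the region is not semialgebraic (for general planar bodies, under a genericity condition). Hence no finite system of polynomial or semidefinite constraints describes it. Second, imposing the gradient bound at only $m$ points leaves an error of order at least $1/m$, even if the points depend on the candidate minimizer and the gradient there. The proofs compute one arc of the exact boundary, near which the order $1/m$ is attained.

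## I. Introduction

In distributed optimization, a group of agents seeks the minimizer of a sum of privately held convex functions [2]. When some agents are adversarial [3], or when agents join and leave [4], the exact minimizer may be out of reach. One then asks where it can lie, given a short summary of each function.

Kuwaranancharoen and Sundaram [1] posed this question for two strongly convex functions with known minimizers. In their first scenario, the gradients are bounded only at the minimizer of the sum. That scenario is now understood. The boundary of the region was found in [5], and Zamani, Glineur and Hendrickx [6] described the region by finitely many algebraic inequalities. The latter work also treats smooth functions, using the interpolation conditions of [7].

In the second scenario of [1], the gradients are bounded throughout a convex set $\mathcal C$. This is the usual assumption in the analysis of subgradient methods. The outer bound in [1] applies it at one point of $\partial\mathcal C$ per function, and sufficient conditions are left there as future work. This scenario is not treated in [5], [6].

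In view of the first scenario, one might expect that a few more inequalities would give an exact answer. **Our goal is to show that they cannot, already for the disc and the box drawn in [1], and to measure what is lost by using the gradient bound at finitely many points.** We compute an arc of the exact boundary from a differential equation (Theorem 1). For balls, polytopes and generic planar instances, with the minimizers placed as specified below, this arc lies on no algebraic curve (Theorem 2). The error of $m$-point arguments near the arc has exact order $1/m$ (Theorem 3).

Two ideas come from elsewhere. Drori [8] showed that restricting the domain changes the inequalities valid for smooth convex functions, and derived bounds from chains of auxiliary points on a segment. Lemma 4 uses such a chain along $\partial\mathcal C$. The use of residues to rule out algebraic antiderivatives, as in Lemma 8, is classical.

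## II. Notation and Preliminaries

*Sets:* The closure, interior and boundary of $\mathcal E$ are $\bar{\mathcal E}$, $\mathcal E^\circ$ and $\partial\mathcal E$. The Euclidean distance from $x$ to $\mathcal E$ is $d(x,\mathcal E)$.

*Convex Sets and Functions:* A convex body is a compact convex set with nonempty interior. We write $\mathcal S(\sigma)$ for the differentiable functions $f:\mathbb R^n\to\mathbb R$ such that $f-\frac\sigma2\|\cdot\|^2$ is convex. Almost every point has a unique farthest point in a convex body $\mathcal C$. Indeed, $x\mapsto\max_{y\in\mathcal C}\|x-y\|$ is convex, and distinct farthest points give distinct subgradients.

*Semialgebraic Sets:* These are the finite Boolean combinations of sets defined by polynomial inequalities. We use the following facts [9].

- Projections, closures and rational images of semialgebraic sets are semialgebraic. In particular, so is any set defined by finitely many polynomial or semidefinite constraints with auxiliary variables.
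- The boundary of a semialgebraic set in the plane lies on an algebraic curve, and so does its image under a rational map of the plane.
- A semialgebraic function on $(0,1)$ is analytic, monotone and of constant sign on some $(0,\epsilon)$. Its derivative there is semialgebraic.

*Algebraic Functions:* A finitely generated field of transcendence degree one over $\mathbb C$ is the field of meromorphic functions on a compact Riemann surface [10]. On passing to a finite extension, orders of functions and residues of differentials are multiplied by the ramification index. An exact differential has no residues.

## III. Problem Statement

Fix $n\ge2$, a convex body $\mathcal C\subset\mathbb R^n$, points $x_1^*,x_2^*\in\mathcal C$, and numbers $0<\sigma_1\le\sigma_2$ and $L>0$. For a compact set $\mathcal Y\subseteq\mathcal C$, define

$$
\begin{aligned}
\mathcal N(\mathcal Y)\triangleq\{x\in\mathcal C:\ &\exists f_i\in\mathcal S(\sigma_i),\ \nabla f_i(x_i^*)=0,\ \|\nabla f_i\|\le L\text{ on }\mathcal Y\ (i=1,2),\\
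&\nabla f_1(x)=-\nabla f_2(x)\}.
\end{aligned}
$$

The region of interest is $\mathcal N\triangleq\mathcal N(\mathcal C)$. The outer bound $\hat{\mathcal N}$ of [1] is stated there in terms of angles. It retains a point $x\ne x_1^*,x_2^*$ when some vector $g$ satisfies

$$
\begin{gathered}
\langle -g,x-x_1^*\rangle\ge\sigma_1\|x-x_1^*\|^2,\qquad
\langle g,x-x_2^*\rangle\ge\sigma_2\|x-x_2^*\|^2,\\
\|g\|\le L-\sigma_1d(x,\partial\mathcal C).
\end{gathered}\tag{1}
$$

### A. Problem A

When $\mathcal C$ is semialgebraic, so is the set defined by (1). Can any semialgebraic description be exact, at least up to closure?

### B. Problem B

The last inequality in (1) comes from a point of $\partial\mathcal C$ selected using $x$ and $g$. If $m$ such points may be selected, how far from $\mathcal N$ can a point be and still escape exclusion?

### C. A Preview of the Solution

Let $\mathcal C$ be a ball of radius $R$. Place the minimizers at distance $r$ from its center on opposite sides, let $\sigma_1=\sigma_2=1$, and suppose that

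$$
0<r<R,\qquad R+3r<L<R+2r+R^2/r. \tag{2}
$$

One example is $(r,R,L)=(1,4,10)$. Perpendicular to the line of the minimizers, $\mathcal N$ extends from $x_2^*$ to distance $\sqrt{r(L-R-3r)}$. At that point a transcendental arc of the boundary begins, and $m$ points locate this arc only to within order $1/m$.

## IV. An Arc of the Boundary

We first state the geometric assumptions. We then derive necessary conditions for a point to lie in $\mathcal N$, and construct functions that match them.

After scaling and translating, we may take $\sigma_2=1$ and $x_2^*=0$. Write $\sigma\triangleq\sigma_1\le1$, $a\triangleq x_1^*$ and $T_0\triangleq\max_{y\in\mathcal C}\|y\|$. Since $\|\nabla f_2(y)\|\ge\|y\|$, the region is empty if $L<T_0$. We assume:

**(A1)** $0\in\mathcal C^\circ$, exactly one point $y_0\in\mathcal C$ has norm $T_0$, and $L>T_0$.

Let $\Pi$ be a plane through $0$ with orthonormal basis $e_1=y_0/T_0$, $e_2$. Let $P$ be the orthogonal projection onto $\Pi$, and let $J$ be the rotation of $\Pi$ by $\pi/2$. Define

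$$
\begin{gathered}
u(\theta)\triangleq\cos\theta\,e_1+\sin\theta\,e_2,\qquad v(\theta)\triangleq Ju(\theta),\\
T(\theta)\triangleq\max\{t:tu(\theta)\in\mathcal C\},\qquad y(\theta)\triangleq T(\theta)u(\theta).
\end{gathered}
$$

**(A2)** $\mathcal C\cap\Pi$ is semialgebraic. For all small $\theta\ge0$, every $y\in\mathcal C$ with $Py=tu(\theta)$, $t>0$, satisfies $\|y\|\le T(\theta)$.

**Lemma 1.** *Given (A1), assumption (A2) holds in each of these cases.*

*(a) $\mathcal C$ is a ball, and $\Pi$ is any plane through $0$ and $y_0$.*

*(b) $\mathcal C$ is a polytope, and $\Pi$ is a suitable plane containing an edge at $y_0$. This edge contains $y(\theta)$ for small $\theta\ge0$.*

*(c) $n=2$ and $\mathcal C$ is semialgebraic.*

*Proof.* Case (c) is immediate. In case (a), the center $c$ is a positive multiple of $e_1$. Hence $Py\in\mathcal C$ and $t\le T(\theta)$. If $R$ is the radius, then

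$$
\|y\|^2\le R^2-\|c\|^2+2t\|c\|\cos\theta\le R^2-\|c\|^2+2T(\theta)\|c\|\cos\theta=T(\theta)^2 .
$$

In case (b), $y_0$ is a vertex. The unit directions $d_j$ of its edges satisfy $\langle e_1,d_j\rangle<0$. Let $\langle e_1,d_1\rangle=-s$ be the largest of these numbers, and put $\nu=e_1+sd_1$. Then $\langle\nu,d_1\rangle=0$, and for $j\ge2$,

$$\langle\nu,d_j\rangle\le-s+s\langle d_1,d_j\rangle<0.$$

In particular $\nu\ne0$, so $\langle\nu,e_1\rangle=\|\nu\|^2\in(0,1)$. Take $\Pi=\operatorname{span}(e_1,d_1)$, with $\langle e_2,d_1\rangle>0$.

Each $y\in\mathcal C$ equals $y_0+\sum_j\lambda_jd_j$ with $\lambda_j\ge0$. If $Py=tu(\theta)$ and $\theta$ is small, then for a constant $M>1$,

$$
\|y-Py\|\le\sum_{j\ge2}\lambda_j\le M\langle\nu,y_0-y\rangle=M(T-t)\langle\nu,u(\theta)\rangle ,
$$

where $T=T(\theta)$. Thus $t\le T$ and $\|y\|^2\le t^2+M^2(T-t)^2$. This is at most $T^2$ when $T-t\le T/M^2$. Otherwise $\langle y,e_1\rangle\le(1-M^{-2})T_0$. By (A1), the norms of such points are bounded away from $T_0$, so they are below $T(\theta)$ for small $\theta$. ∎

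Now let $a\in\Pi\setminus\{0\}$. For $x\in\Pi$ not parallel to $a$, let $\Phi(x)$ be the unique $b\in\Pi$ with

$$
\langle b,x\rangle=0,\qquad\langle b+x,a-x\rangle=\sigma\|x-a\|^2. \tag{3}
$$

Thus $g=\Phi(x)+x$ makes the first two inequalities of (1) tight. The map $\Phi$ is rational.

For $b$ in the half-plane $\mathcal H\triangleq\{b\in\Pi:\langle b,a\rangle>\sigma\|a\|^2\}$, put $X(b)\triangleq tJb/\|b\|$, where $t$ is the positive root of

$$
(1+\sigma)t^2-(1+2\sigma)\frac{\langle Jb,a\rangle}{\|b\|}\,t=\langle b,a\rangle-\sigma\|a\|^2. \tag{4}
$$

Substitution in (3) gives $\Phi(X(b))=b$. Hence $X$ is an analytic diffeomorphism onto an open subset of $\Pi$. Set $b_0\triangleq(L-T_0)e_1$.

**(A3)** We have $a\in\mathcal C\cap\Pi$, $a\neq0$ and $b_0\in\mathcal H$. The point $x_0\triangleq X(b_0)=t_0e_2$ lies in $\mathcal C^\circ$, and

1. $y_0-x_0=\alpha x_0+\beta(a-x_0)$ with $\alpha,\beta>0$;
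2. $\sigma\|y-a\|<L$ and $\|\sigma(y-x_0)-b_0-x_0\|<L$ for all $y\in\mathcal C$.

**Lemma 2.** *Given (A1), assumption (A3) holds for $a=ru(\omega)$ whenever $|\omega|<\pi/2$ is fixed and $r>0$ is small enough. Assumptions (A1)–(A3) also hold for the ball instance (2).*

*Proof.* For small $r$ we have $b_0\in\mathcal H$, and (4) shows that $t_0$ has exact order $\sqrt r$. Comparing coordinates gives

$$\beta=\frac{T_0}{r\cos\omega},\qquad \alpha=\beta\Big(1-\frac{r\sin\omega}{t_0}\Big)-1.$$

Both are positive for small $r$. As $r\to0$, the second condition becomes $\sigma\|y\|<L$ and $\|\sigma y-b_0\|<L$. Now $\|\sigma y-b_0\|\le\|y\|+L-T_0\le L$. Equality would force $y=-y_0$, contrary to (A1). Compactness gives the first claim.

In (2), the center is $re_1$, $a=2re_1$ and $T_0=R+r$. Put $\ell=L-R$. Then $b_0\in\mathcal H$ and $t_0^2=r(\ell-3r)$. The upper bound on $L$ says that $r^2+t_0^2<R^2$, so $x_0\in\mathcal C^\circ$. Next, $\beta=(R+r)/(2r)$ and $\alpha=\beta-1>0$. Finally, $\|y-a\|\le R+r<L$, and

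$$
\|y-b_0-2x_0\|\le R+\sqrt{(\ell-2r)^2+4t_0^2}=R+\sqrt{\ell^2-8r^2}<L .\qquad\blacksquare
$$

We assume (A1)–(A3) for the rest of this section. The boundary arc is governed by the following equation.

**Lemma 3.** *For some $\eta\in(0,\pi/4]$ there is $\kappa\in C^1[0,\eta]$, analytic on $(0,\eta]$, with*

$$
\kappa'=\sqrt{L^2-(\kappa+T)^2},\qquad\kappa(0)=L-T_0. \tag{5}
$$

*On $(0,\eta]$ it satisfies $0<\kappa'\le-T'$ and $\kappa''\ge0$.*

*Proof.* The function $T$ is continuous, and is semialgebraic in $\tan\theta$. So on some $(0,\eta]$ it is analytic, and $S\triangleq-T'$ is monotone and of constant sign. By (A1), $S>0$.

Replace the radicand in (5) by its positive part. Peano's theorem gives a solution on $[0,\eta]$. Put $W=\kappa+T>0$, so that $W(0)=L$. At any $\theta>0$ with $W\ge L$, we have $W'=-S<0$. If such a $\theta$ existed, $W$ would have an interior maximum on $[0,\theta]$ exceeding $L$, which is impossible. Thus $W<L$ on $(0,\eta]$. Consequently (5) holds, $\kappa'>0$, and $\kappa$ is analytic there.

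If $S$ is nonincreasing, then $\kappa'\le S$ after shrinking $\eta$, because $\kappa'(0)=0$. Suppose instead that $S$ is nondecreasing and that $W'(\theta)=\kappa'(\theta)-S(\theta)>0$ for some $\theta$. Then $W$ attains its minimum over $[0,\theta]$ at an interior point $\theta'$, with $W(\theta')<W(\theta)$. This gives

$$S(\theta')=\kappa'(\theta')>\kappa'(\theta)>S(\theta),$$

a contradiction. Finally, differentiating (5) gives $\kappa''=W(S-\kappa')/\kappa'\ge0$. ∎

We take $\eta$ small enough for (A2) to hold on $[0,\eta]$. Define

$$q(\theta)\triangleq\kappa(\theta)u(\theta)+\kappa'(\theta)v(\theta).$$

Then $q(0)=b_0$, and

$$
q'=(\kappa+\kappa'')v\ne0,\qquad\|q(\theta)+y(\theta)\|=L. \tag{6}
$$

Since $\det(q,q')=\kappa(\kappa+\kappa'')>0$, the polar angle of $q$ is strictly increasing.

By (A1) and compactness, there is $\gamma>0$ such that every $y\in\mathcal C$ satisfies

$$
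\|y\|\le T_0-\gamma\quad\text{or}\quad Py=tu(\phi)\text{ with }t>0,\ |\phi|<\eta. \tag{7}
$$

By (A3) and continuity, we can fix an open disc $\mathcal D$ about $b_0$, with $\bar{\mathcal D}\subset\mathcal H$, and an angle $\vartheta\in(0,\eta)$ with the following properties. For all $b\in\bar{\mathcal D}$, $x\in X(\bar{\mathcal D})$ and $\theta\in[0,\vartheta]$:

- **(P1)** $x\in\mathcal C^\circ$, and its polar angle lies in $(\pi/4,3\pi/4)$.
- **(P2)** $y(\theta)-x=\alpha x+\beta(a-x)$, with $\alpha,\beta$ positive and uniformly bounded.
- **(P3)** $\|\sigma(y-x)-b-x\|<L$ for all $y\in\mathcal C$.
- **(P4)** $q(\theta)\in\mathcal D$ and $\|q(\theta)\|<L-T_0+\gamma$.

For $m\ge2$, define $\mathcal Y_m(\theta)\triangleq\{y(j\theta/(m-1)):0\le j\le m-1\}$.

**Lemma 4.** *Let $f\in\mathcal S(1)$ with $\nabla f(0)=0$, and put $h=f-f(0)-\frac12\|\cdot\|^2$. If $\theta\in(0,\vartheta]$ and $\|\nabla f\|\le L$ on $\mathcal Y_m(\theta)$, then*

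$$h(y(\theta))\le T(\theta)\big(\kappa(\theta)+4L/m\big).$$

*Proof.* The function $h$ is convex and nonnegative, with $h(0)=0$. Let $\Delta=\theta/(m-1)\le2/m$, and let the subscript $j$ denote evaluation at $j\Delta$. Write $h(y_j)=T_j\varphi_j$ and $P\nabla h(y_j)=A_ju_j+B_jv_j$. Convexity between $y_j$ and $0$, and the gradient bound, give

$$
0\le\varphi_j\le A_j,\qquad(A_j+T_j)^2+B_j^2\le L^2. \tag{8}
$$

In particular $\varphi_0\le\kappa_0$. Since $y_{j-1}=T_{j-1}(\cos\Delta\,u_j-\sin\Delta\,v_j)$ and $T_{j-1}\ge T_j$, convexity also gives

$$
\begin{aligned}
T_{j-1}\varphi_{j-1}&\ge T_j\varphi_j+A_j(T_{j-1}-T_j)-T_{j-1}\big(A_j(1-\cos\Delta)+B_j\sin\Delta\big)\\
&\ge T_{j-1}\big(\varphi_j-L\Delta^2/2-|B_j|\Delta\big).
\end{aligned}
$$

Put $E_j=\max\{\varphi_j-\kappa_j,0\}$. If $E_j>0$, then (5) and (8) give $|B_j|\le\kappa_j'$. Since $\kappa_j-\kappa_{j-1}\ge\Delta\kappa'_{j-1}$, we obtain

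$$
E_j\le E_{j-1}+\Delta(\kappa_j'-\kappa_{j-1}')+L\Delta^2/2 .
$$

This also holds when $E_j=0$. Summing yields $E_{m-1}\le\Delta\kappa'(\theta)+L\theta\Delta/2\le2L\Delta$. ∎

**Lemma 5.** *There is $K>0$ such that, for all $x\in X(\mathcal D)$ and $\theta\in(0,\vartheta]$:*

*(i) if $x\in\mathcal N(\mathcal Y_m(\theta))$, then $\langle\Phi(x),u(\theta)\rangle-\kappa(\theta)\le4L/m$;*

*(ii) $\langle\Phi(x),u(\theta)\rangle-\kappa(\theta)\le K\,d(x,\mathcal N)$.*

*Proof.* Let $f_1,f_2$ witness that $x'\in\mathcal N(\mathcal Y_m(\theta))$. Define $h$ from $f_2$ as in Lemma 4, and put $b'=\nabla h(x')$. Strong convexity of the two functions, together with $h\ge0$, gives

$$
\langle b',x'\rangle\ge0,\quad\langle b'+x',a-x'\rangle\ge\sigma\|x'-a\|^2,\quad\langle b',y(\theta)-x'\rangle\le h(y(\theta)). \tag{9}
$$

Take $x'=x$. Subtracting (3) shows that $b'-\Phi(x)$ has nonnegative inner product with both $x$ and $a-x$. By (P2), the same holds with $y(\theta)-x$. Hence

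$$
T(\theta)\langle\Phi(x),u(\theta)\rangle=\langle\Phi(x),y(\theta)-x\rangle\le\langle b',y(\theta)-x\rangle\le h(y(\theta)),
$$

and Lemma 4 gives (i).

For (ii), take any $x'\in\mathcal N$ and functions that witness this. Letting $m\to\infty$ in Lemma 4 gives $h(y(\theta))\le T(\theta)\kappa(\theta)$. Also $\|b'\|\le2L$. Replacing $x'$ by $x$ in (9) therefore changes each inequality by at most a constant times $\|x-x'\|$. The same computation now applies, since $\alpha$, $\beta$ and $1/T$ are bounded. ∎

We turn to the construction of functions.

**Lemma 6.** *Let $\mathcal Y\subset\mathbb R^n$ be compact, let $\mathcal Q$ be a compact convex set containing $0$, and let $\sigma'>0$ and $x^*\in\mathbb R^n$. Suppose that, for every $y\in\mathcal Y$ and every maximizer $z$ of $\langle\cdot,y-x^*\rangle$ on $\mathcal Q$,*

$$\sigma'\|y-x^*\|<L,\qquad\|z+\sigma'(y-x^*)\|<L.$$

*Suppose also that $b\in\mathcal Q$ maximizes $\langle\cdot,x'-x^*\rangle$ for all $x'$ near $x$, and that $\langle b,x-x^*\rangle>0$. Then some $C^\infty$ function $f\in\mathcal S(\sigma')$ satisfies $\nabla f(x^*)=0$, $\nabla f(x)=b+\sigma'(x-x^*)$, and $\|\nabla f\|\le L$ on $\mathcal Y$.*

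*Proof.* Choose $0<c_0<\langle b,x-x^*\rangle$, and set

$$h(y)=\max\Big\{c_0,\ \max_{z\in\mathcal Q}\langle z,y-x^*\rangle\Big\}.$$

This convex function is constant near $x^*$, and affine with gradient $b$ near $x$. Each subgradient $z'$ at $y$ is a convex combination of $0$ and a maximizer. Thus $\|z'+\sigma'(y-x^*)\|<L$ for $y\in\mathcal Y$.

The graph of $\partial h$ is closed, and $\mathcal Y$ and $\mathcal Q$ are compact. So this inequality persists for subgradients taken within some fixed distance of $y$. Convolve $h$ with a nonnegative mollifier of sufficiently small support, and add $\frac{\sigma'}2\|\cdot-x^*\|^2$. ∎

Let $\tau\in(0,\vartheta)$. A *profile* on $[0,\tau]$ is a positive $C^1$ function $k$, with $k'$ locally Lipschitz on $(0,\tau]$, such that

- $k(0)=L-T_0$, $k'(0)=0$, and $0\le k'(\tau)\le\kappa'(\tau)$;
- $k+k''>0$ almost everywhere;
- the curve $p\triangleq ku+k'v$ satisfies $\|p\|\le L-T_0+\gamma$.

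The restriction of $\kappa$ to $[0,\tau]$ is a profile.

**Lemma 7.** *Let $k$ be a profile on $[0,\tau]$, and let $\mathcal Y\subseteq\mathcal C$ be compact. Suppose that*

$$
(k+T)^2+k'^2\le L^2 \tag{10}
$$

*holds at $\tau$, and at every $\theta\in(0,\tau)$ that is the polar angle of a nonzero point of $P\mathcal Y$. Let $b=\lambda p(\tau)\in\mathcal D$ with $0<\lambda<1$, and let $x\in X(\mathcal D)$ satisfy*

$$
\langle b,x\rangle>0,\qquad\langle b+x,a-x\rangle>\sigma\|x-a\|^2. \tag{11}
$$

*Then $x\in\mathcal N(\mathcal Y)$, witnessed by $C^\infty$ functions with $\nabla f_2(x)=b+x$. Moreover, for every $b\in\mathcal D$, the system (11) has solutions $x\in X(\mathcal D)$ arbitrarily close to $X(b)$.*

*Proof.* Let $\mathcal Q$ be the convex hull of $0$ and $p([0,\tau])$. Almost everywhere,

$$
\frac{d}{d\theta}\langle p(\theta),u(\phi)\rangle=(k+k'')\sin(\phi-\theta). \tag{12}
$$

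We claim that $\|z+y\|\le L$ whenever $y\in\mathcal Y$ and $z$ maximizes $\langle\cdot,y\rangle$ on $\mathcal Q$. In the first alternative of (7), this follows from the triangle inequality. So let $Py=tu(\phi)$ with $t>0$ and $|\phi|<\eta$.

If $\phi\le0$, then (12) gives $z=p(0)$, and $\|z+y\|\le(L-T_0)+T_0$.

If $\phi>0$, then (12) gives $z=p(\min\{\phi,\tau\})$, and $\langle z,u(\phi)\rangle>0$. By (A2), $t\le\|y\|\le T(\phi)$. Hence

$$
\|z+y\|^2=\|z\|^2+2t\langle z,u(\phi)\rangle+\|y\|^2\le\|z+y(\phi)\|^2 .
$$

For $\phi\le\tau$, the right side is at most $L^2$ by (10). For $\phi\in[\tau,\eta]$ and $z=p(\tau)$, Lemma 3 gives

$$\langle z,v(\phi)\rangle\le k'(\tau)\le\kappa'(\phi)\le-T'(\phi).$$

Therefore

$$
\frac12\frac d{d\phi}\|z+y(\phi)\|^2=T'\langle z,u(\phi)\rangle+T\big(T'+\langle z,v(\phi)\rangle\big)\le0 .
$$

The claim now follows from (10) at $\tau$.

The claim implies that $\|\lambda z+y\|\le\lambda L+(1-\lambda)T_0<L$. By (P1), (11) and (12), the vector $b$ maximizes $\langle\cdot,x'\rangle$ on $\lambda\mathcal Q$ for all $x'$ near $x$. Lemma 6, applied to $\lambda\mathcal Q$, gives $f_2$.

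For $f_1$, apply Lemma 6 with $x^*=a$ and $\sigma'=\sigma$ to the segment from $0$ to $b_1=-b-x-\sigma(x-a)$. We have $\langle b_1,x-a\rangle>0$ by (11). The norm conditions hold on all of $\mathcal C$ by (A3) and (P3). The resulting function has $\nabla f_1(x)=-b-x$.

Finally, $X(b)$ and $a-X(b)$ are linearly independent. Choose $w\in\Pi$ having positive inner product with both. By (3), the point $x=X(b-\epsilon w)$ satisfies (11) for all small $\epsilon>0$. ∎

Define the relatively open subsets of $\Pi$

$$
\mathcal W\triangleq\mathcal D\cap\{\lambda q(\theta):\lambda>0,\ 0<\theta<\vartheta\},\qquad\mathcal V\triangleq X(\mathcal W).
$$

**Theorem 1.** *Under (A1)–(A3), let $\lambda q(\theta)\in\mathcal W$, with $\lambda>0$ and $0<\theta<\vartheta$. Then $X(\lambda q(\theta))\in\bar{\mathcal N}$ if and only if $\lambda\le1$. In particular, the arc $\{X(q(\theta)):0<\theta<\vartheta\}$ lies on the boundary of $\bar{\mathcal N}\cap\Pi$ in $\Pi$.*

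*Proof.* For $\lambda<1$, apply Lemma 7 with $k=\kappa$, $\tau=\theta$ and $\mathcal Y=\mathcal C$. Condition (10) holds with equality. The case $\lambda=1$ follows by taking limits. For $\lambda>1$ and $x=X(\lambda q(\theta))$, Lemma 5(ii) gives

$$K\,d(x,\mathcal N)\ge(\lambda-1)\kappa(\theta)>0.\qquad\blacksquare$$

As an example, consider (2). For $x=te_2$ with $t>0$, we have $\Phi(x)=(2r+t^2/r)e_1$, and the coefficients $\alpha,\beta$ at $\theta=0$ do not depend on $t$. By (8), $h(y_0)\le T_0\kappa(0)$. The computation in Lemma 5 then shows that $x\in\mathcal N$ requires

$$t\le t_0=\sqrt{r(L-R-3r)}.$$

By Theorem 1, $t_0e_2\in\bar{\mathcal N}$. On the other hand, if $R>\sqrt2\,r$, then $re_2\in\hat{\mathcal N}$, because $g=3re_1+re_2$ satisfies (1). Along this ray, the bound of [1] thus overshoots by a factor of at least $r/t_0$, which is unbounded as $L\downarrow R+3r$.

## V. Problem A: Description by Polynomial Inequalities

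In this section we determine an obstruction to the arc of Theorem 1 being algebraic.

Identify $\Pi$ with $\mathbb C$ by any orthonormal coordinates centered at $x_2^*$. Regard $y$ and $q$ as analytic functions of $\theta\in(0,\vartheta)$, and write $\tilde y,\tilde q$ for their complex conjugates. By (A2), the field $\mathbb C(y,\tilde y)$ has transcendence degree one. Let $\Gamma$ be its Riemann surface.

**Lemma 8.** *Suppose that the arc $q$ lies on an algebraic curve. Let $y$ have a pole of order $\mu$ at $\mathfrak p\in\Gamma$.*

*(i) If $\tilde y$ also has a pole at $\mathfrak p$, then $\operatorname{Res}_{\mathfrak p}(y\,d\tilde y/\tilde y)=0$ or $\operatorname{Res}_{\mathfrak p}(\tilde y\,dy/y)=0$.*

*(ii) If $\tilde y(\mathfrak p)$ is finite and nonzero, then $\tilde y(\mathfrak p)\operatorname{Res}_{\mathfrak p}(y\,d\tilde y/\tilde y)=\mu L^2$.*

*Proof.* By (6), $q'$ is nonzero and orthogonal to $y$. Hence $\tilde q'/q'=-\tilde y/y$. Differentiating an irreducible polynomial relation between $q$ and $\tilde q$ shows that this ratio belongs to $\mathbb C(q,\tilde q)$.

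The ratio is nonconstant and also belongs to $\mathbb C(y,\tilde y)$. So $\mathbb C(y,\tilde y,q,\tilde q)$ has transcendence degree one. We work on its Riemann surface, at a point above $\mathfrak p$. Both conclusions are unaffected by ramification.

Put $w=q+y$ and $\tilde w=\tilde q+\tilde y$. Then (6) becomes

$$
w\tilde w=L^2,\qquad\tilde y\,dw+y\,d\tilde w=d(y\tilde y). \tag{13}
$$

Dividing by $\tilde y$ gives

$$
d(w-y)=\frac{y\,d\tilde y}{\tilde y}-\frac{y\,d\tilde w}{\tilde y}. \tag{14}
$$

The two differentials on the right therefore have equal residues.

For (i), let $\tilde\mu\ge1$ be the pole order of $\tilde y$. At most one of $w,\tilde w$ has a pole. By symmetry, assume that $\tilde w$ has none. In (13), $d(y\tilde y)$ has a pole of order $\mu+\tilde\mu+1$, whereas $y\,d\tilde w$ has a pole of order at most $\mu$. Thus $w$ has a pole of order $\mu$, and $\tilde w$ has a zero of order $\mu$. The differential $y\,d\tilde w/\tilde y$ then has order $\tilde\mu-1\ge0$, so its residue is zero.

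For (ii), suppose that $\tilde w$ had a pole. Then $y\,d\tilde w$ would have a pole of order at least $\mu+2$, which no other term of (13) could cancel. So $\tilde w$ is regular. By (14), $d(w-y)$ has a pole of order at most $\mu$. Hence $w/y$ takes the value $1$, and $dw/w$ has residue $-\mu$. It follows that

$$
\frac{y\,d\tilde w}{\tilde y}=-\frac{L^2}{\tilde y}\,\frac yw\,\frac{dw}w
$$

has residue $\mu L^2/\tilde y(\mathfrak p)$. ∎

We state the first main result in the original units.

**Theorem 2.** *Let $n\ge2$ and $0<\sigma_1\le\sigma_2$. Let $x_2^*\in\mathcal C^\circ$ have a unique farthest point $y_0$ in $\mathcal C$, and let $L>\sigma_2\|y_0-x_2^*\|$. Assume one of the following.*

*(a) $\mathcal C$ is a ball.*

*(b) $\mathcal C$ is a polytope.*

*(c) $n=2$ and $\mathcal C$ is semialgebraic. The point $x_2^*$ avoids a null set determined by $\mathcal C$, and $L/\sigma_2$ avoids a finite set determined by $\mathcal C$ and $x_2^*$.*

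*Let $\Pi$ be a plane given by Lemma 1, and let $\hat a$ be a unit vector parallel to $\Pi$ with $\langle\hat a,y_0-x_2^*\rangle>0$. Then for $x_1^*=x_2^*+r\hat a$ and all sufficiently small $r>0$, neither $\mathcal N$ nor $\bar{\mathcal N}$ is semialgebraic. The same conclusion holds for every ball instance satisfying (2).*

*Proof.* Normalize as in Section IV. Lemmas 1 and 2 give (A1)–(A3). If $\mathcal N$ is semialgebraic, then so is $\bar{\mathcal N}$. Suppose that $\bar{\mathcal N}$ is semialgebraic. The arc $X(q(\theta))$ lies on the boundary of the planar set $\bar{\mathcal N}\cap\Pi$ by Theorem 1. Its image $q$ under the rational map $\Phi$ then lies on an algebraic curve, so Lemma 8 applies.

*Balls.* If $c\ne0$ is the center and $R$ is the radius, then $\tilde y=\tilde c+R^2/(y-c)$. At $y=\infty$ we have $\mu=1$ and $\tilde y=\tilde c\ne0$. The differential $y\,d\tilde y=-R^2y\,dy/(y-c)^2$ has a simple pole there, with residue $R^2$. Lemma 8(ii) gives $L=R$, whereas $L>T_0>R$.

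*Polytopes.* The arc $y$ lies on an edge whose line misses the interior point $0$. After a rotation, $y=s+i\delta$ and $\tilde y=s-i\delta$, with $\delta\neq0$ a real constant. At $s=\infty$, the two residues in Lemma 8(i) are $-2i\delta$ and $2i\delta$. Neither vanishes.

*Planar bodies.* Fix a complex coordinate $Z$ independent of $x_2^*$, and write $y=Z-\xi$, where $\xi$ represents $x_2^*$. Some nonzero polynomial in $Z,\tilde Z$ vanishes on $\partial\mathcal C$, and one of its irreducible factors vanishes on the analytic arc $y$. Thus $\Gamma$ belongs to a finite list that depends only on $\mathcal C$. On each surface in the list, fix a pole $\mathfrak p$ of $Z$, of order $\mu$.

Suppose that $\tilde Z$ has a pole of order $\tilde\mu$ at $\mathfrak p$. Then

$$
\operatorname{Res}_{\mathfrak p}\frac{y\,d\tilde y}{\tilde y}=\operatorname{Res}_{\mathfrak p}\frac{Z\,d\tilde Z}{\tilde Z-\tilde\xi}+\tilde\mu\,\xi .
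$$

Expanding in powers of $1/\tilde Z$ shows that the first term on the right is a polynomial in $\tilde\xi$ alone. So the residue is a nonzero polynomial in $(\xi,\tilde\xi)$, and it vanishes only on a null set. The same holds for the other residue. Outside these null sets, Lemma 8(i) fails.

Suppose instead that $\tilde Z(\mathfrak p)$ is finite. Exclude the one point $\xi$ with $\tilde\xi=\tilde Z(\mathfrak p)$. For any other $\xi$, the equation in Lemma 8(ii) holds for at most one positive $L$. Excluding these finitely many values completes the proof. ∎

For smooth strongly convex functions on $\mathbb R^n$, one quadratic inequality decides whether a given gradient is compatible with a given minimizer [6, Lemma 2.2]. No analogue exists under a gradient bound on a ball or a polytope.

**Corollary 1.** *Let $\mathcal C$ be a ball or a full-dimensional polytope in $\mathbb R^n$, $n\ge2$, with circumradius $R$. If $L>\sigma R$, then the set*

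$$
\mathcal I=\{(x^*,x,g)\in\mathcal C^2\times\mathbb R^n:\ \exists f\in\mathcal S(\sigma),\ \|\nabla f\|\le L\text{ on }\mathcal C,\ \nabla f(x^*)=0,\ \nabla f(x)=g\}
$$

*is not semialgebraic. Hence this class of functions has no semialgebraic interpolation conditions, even on two points.*

*Proof.* The circumcenter belongs to $\mathcal C$. Almost every interior point near it satisfies the hypotheses on $x_2^*$ in Theorem 2, with $\sigma_1=\sigma_2=\sigma$. Choose such a point, and choose $x_1^*$ as in that theorem. Then

$$\mathcal N=\{x:\exists g,\ (x_1^*,x,-g)\in\mathcal I,\ (x_2^*,x,g)\in\mathcal I\}.$$

This set would be semialgebraic if $\mathcal I$ were. ∎

## VI. Problem B: Gradient Constraint at Finitely Many Points

In this section we perturb $\kappa$ so that it grows faster than (5) allows, except in the directions of the selected points. The gain between two consecutive directions is quadratic in their separation, which produces the rate $1/m$.

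**Theorem 3.** *Assume (A1)–(A3), as holds for all instances in Theorem 2. There are constants $c,c'>0$ such that the following statements hold for every $m\ge2$.*

*(i) There are a point $x_m\in\mathcal V$ with $d(x_m,\mathcal N)\ge c/m$ and a vector $g_m$ with this property. For every set $\mathcal Y\subset\mathcal C$ of at most $m$ points, $x_m\in\mathcal N(\mathcal Y\cup\{x_m\})$, witnessed by $C^\infty$ functions with $\nabla f_2(x_m)=g_m$.*

*(ii) For every $x\in\mathcal V$ with $d(x,\mathcal N)>c'/m$, there is a set $\mathcal Y\subset\mathcal C$ of $m$ points with $x\notin\mathcal N(\mathcal Y)$.*

*Proof.* For (i), put $\tau=\vartheta/2$ and $A=2L/\kappa'(\tau/2)$. Given $\mathcal Y$, let $\Theta$ consist of $\tau/2$, $\tau$, and those polar angles of nonzero points of $P\mathcal Y$ that lie between them.

Define $\rho=0$ on $[0,\tau/2]$ and $\rho(\theta)=d(\theta,\Theta)$ on $[\tau/2,\tau]$. The set $\Theta$ has at most $m+1$ gaps, whose lengths $\ell_j$ sum to $\tau/2$. Hence

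$$
\int_0^\tau\rho=\frac14\sum_j\ell_j^2\ge\frac{\tau^2}{16(m+1)} .
$$

Choose $s\in(0,1]$ so that $s\int_0^\tau\rho$ equals this lower bound. For a small $\epsilon>0$, set

$$
\psi(\theta)=\epsilon s\,e^{-A\theta}\int_0^\theta\rho,\qquad k=\kappa+\psi .
$$

Then $\psi'=-A\psi+\epsilon s e^{-A\theta}\rho$. Since $\rho$ is 1-Lipschitz and $0\le\rho\le1$,

$$0\le\psi\le\epsilon,\qquad|\psi'|\le(A+1)\epsilon,\qquad|\psi''|\le(A+1)^2\epsilon\ \text{ a.e.}$$

Also, $\psi=0$ on $[0,\tau/2]$ and $\psi'=-A\psi$ on $\Theta$. By Lemma 3 and (P4), we can therefore fix $\epsilon$, independently of $m$ and $\mathcal Y$, so that $k$ is a profile, $p(\tau)\in\mathcal W$, and $(1+A^2)\epsilon\le2L$.

Condition (10) holds with equality on $[0,\tau/2]$. On $\Theta$, we have $\kappa+T\le L$ and $A\kappa'\ge2L$, so

$$
(k+T)^2+k'^2-L^2=\psi\big(2(\kappa+T)-2A\kappa'+(1+A^2)\psi\big)\le0 .
$$

With $c_1=\epsilon e^{-A\tau}\tau^2/16$, the endpoint of the profile is

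$$
p(\tau)=q(\tau)+\frac{c_1}{m+1}\big(u(\tau)-Av(\tau)\big).
$$

It does not depend on $\mathcal Y$. Take $b=\lambda p(\tau)\in\mathcal W$ with $\lambda<1$ close to $1$. By the last assertion of Lemma 7, choose a solution $x_m\in\mathcal V$ of (11) so close to $X(b)$ that

$$
\langle\Phi(x_m),u(\tau)\rangle-\kappa(\tau)\ge\frac{c_1}{2(m+1)} .
$$

Put $g_m=b+x_m$. Neither $x_m$ nor $g_m$ depends on $\mathcal Y$. By (P1), adding $x_m$ to $\mathcal Y$ creates no new instance of (10), so Lemma 7 supplies the functions. Lemma 5(ii) gives $d(x_m,\mathcal N)\ge c_1/(4Km)$.

For (ii), write $x=X(\lambda q(\theta))$ and suppose that $x\in\mathcal N(\mathcal Y_m(\theta))$. If $\lambda\le1$, then $d(x,\mathcal N)=0$ by Theorem 1. If $\lambda>1$, then Lemma 5(i) gives $\lambda-1\le4L/(m\kappa(0))$. The map $X$ is Lipschitz on $\mathcal D$, and $X(q(\theta))\in\bar{\mathcal N}$. Hence $d(x,\mathcal N)\le c'/m$ for a constant $c'$. ∎

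Because $x_m$ and $g_m$ are fixed before $\mathcal Y$, part (i) covers every rule that selects the points from the candidate minimizer and its gradient. The rule used in [1] is of this kind.

## VII. Conclusions

We identified two limits on refining the outer bound of [1] when the gradients are bounded on a convex set. On the instances of Theorem 2, no semialgebraic description is exact, in contrast to the case of a bound at the minimizer alone [5], [6]. Near the arc that we computed, $m$ suitably selected points give an error of order $1/m$, and no selection based on the candidate minimizer and its gradient gives a better order.

Our analysis determines one arc of the boundary, not the whole region. Outside the explicit range (2), the families that we exhibit have nearby minimizers. For polytopes in dimension at least three, the minimizers must also lie in a specified plane. It remains open whether Theorem 2 extends to all semialgebraic convex bodies in higher dimensions. It also remains open how much Theorem 3 changes if each point may depend on the gradients at earlier points.
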